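# How much does the record of mistakes reveal about a classifier: minimax rates for nearest neighbor rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** In the sequential design of Fu *et al.* (2005), each subject is classified before joining the training set, and the decision to stop rests on the resulting record of hits and misses. The error to be certified belongs to the latest classifier, whereas every entry of the record tests an earlier one. We ask how accurately any method can recover that error from the record.

**Results:** We answer the question for the Euclidean $k$-nearest neighbor rule, with $k$ fixed and odd and with independent, identically distributed subjects whose features have no distance ties. For $q$ features and a large number $N$ of subjects, the minimax mean squared error is

$$\frac{\log^2N+\min(\sqrt{\tau_q},\,N^{1/3})}{N},$$

up to factors depending only on $k$. Here $\tau_q$ is the strict kissing number of $\mathbb R^q$. The rate is $(\log N)^2/N$ in fixed dimension and $N^{-2/3}$ once $q\ge5\log N$. It never matches the rate $1/N$ of leave-one-out estimation from the full data. An explicit estimator attains the bound and gives a valid stopping rule without assuming that the error decreases.

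## 1 INTRODUCTION

Fu *et al.* (2005) proposed to recruit subjects one at a time, to note whether the current classifier misclassifies each newcomer, and then to retrain. Their stopping rule uses nothing but this record of mistakes, so it can treat the classifier as a black box. They assume that the conditional error decreases along the sample path, up to a fixed lag, and bound the current error by the overall mistake rate plus a margin of order $N^{-1/2}$. Two of their three applications use nearest neighbor rules.

Their bound is one way of reading the record, and other ways might be much better. One could weight recent subjects more heavily, extrapolate a trend or look for jumps. It is therefore natural to ask how much the record itself says about the current error, and whether accuracy $N^{-1/2}$ is available at all.

For nearest neighbor rules we find that this accuracy is not available uniformly over distributions, even with a single feature. There are two obstacles. The expected learning curve has to be estimated at the end of the range over which it was observed, which costs a logarithm. Also, with many features, one subject can become a neighbor of many future subjects and shift the error before the record shows any sign of it. We prove that these two effects together determine the minimax rate in every dimension.

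## 2 MINIMAX RISK FOR THE SEQUENTIAL RECORD

Let $(X_i,Y_i)\in\mathbb R^q\times\{0,1\}$ be the features and label of subject $i$, and let $\mu$ be the distribution of $X_i$. We work under two assumptions:

(1) The pairs are independent and identically distributed, and there are no distance ties: $\|X_1-x\|$ has a continuous distribution for $\mu$-almost every $x$. This holds whenever $\mu$ has a density. Denote the set of such distributions by $\mathcal D_q$.

(2) The integer $k=2r-1$ is fixed. The classifier $C_n$ takes the majority label of the $k$ nearest of the first $n$ subjects in Euclidean distance. For $n<k$, set $C_n\equiv0$.

As in Fu *et al.* (2005), $Q_i$ indicates that $C_{i-1}(X_i)\ne Y_i$, and $\pi_i$ is the probability of this event given the first $i-1$ subjects. Write $L_n=\pi_{n+1}$ for the error of $C_n$. The quantity of interest is

$$R(N,q)=\inf_T\ \sup_{\mathcal D_q}\ E\{T(Q_1,\dots,Q_N)-L_N\}^2,$$

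where $T$ ranges over all functions of the record.

Let $\tau_q$ be the largest number of unit vectors in $\mathbb R^q$ whose pairwise distances all exceed 1. This is the kissing number with strict inequality. The usual covering and packing arguments give $(2/\sqrt3)^q\le\tau_q\le3^q$. With natural logarithms, put

$$\rho(N,q)=\{\log^2N+\min(\sqrt{\tau_q},N^{1/3})\}/N.$$

**THEOREM.** *Under assumptions (1) and (2), there are positive constants $c_k$, $K_k$ and $N_*$, depending only on $k$, such that for all $q\ge1$ and $N\ge N_*$,*

$$c_k\,\rho(N,q)\le R(N,q)\le K_k\,\rho(N,q).$$

The proof is in the Appendix. The upper bound is attained by the following estimator $T_N$.

If $\tau_q\le N^{2/3}$, use a weighted average:

(1) Set $m=\lceil\max(\log N,\tau_q^{1/4})\rceil$. With $P_j$ the Legendre polynomials, define
$$W(t)=\frac1{2m}\sum_{j=m}^{3m-1}P_j(t).\tag{1}$$

(2) Set $h=\lfloor N/2\rfloor$ and $t_i=-1+2i/h$.

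(3) Return $T_N=\sum_{i=1}^h\{W(t_i)-W(t_{i-1})\}\,Q_{N-h+i}$.

If $\tau_q>N^{2/3}$, use shrinking windows:

(1) Set $H=\lfloor\log_2N^{2/3}\rfloor$. For $0\le j\le H$, set $h_j=2^{H-j}$ and $\lambda_j=2\{(j+1)/h_j\}^{1/2}$.

(2) Let $\mathcal I_j$ be the closed interval of radius $\lambda_j$ centered at the mean of the last $h_j$ entries of the record.

(3) Start at the center of $\mathcal I_0$, project onto $\mathcal I_1,\dots,\mathcal I_H$ in turn, and return the result.

The mean of the record is the prequential error (Dawid, 1984), also called progressive validation. Blum *et al.* (1999) showed that it estimates the *average* error of the successive classifiers with hold-out accuracy. Gama *et al.* (2013) studied sliding windows and fading factors as ways of tracking the current error. We know of no earlier minimax result for recovering a nearest neighbor rule's current error from its record. The benchmark with access to all the data is the leave-one-out estimate, whose mean squared error is at most $(6k+1)/N$ in every dimension (Rogers and Wagner, 1978; Devroye *et al.*, 1996, Chapter 24).

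Several of our tools come from other problems. Logarithmic losses are familiar in the estimation of analytic functions (Ibragimov, 2001). The second estimator adapts the window selection idea of Lepski *et al.* (1997). Polynomials are used to construct indistinguishable populations in work on unseen species (Wu and Yang, 2019). The effect of high dimension arises from the hubs described by Radovanović *et al.* (2010).

## 3 STOPPING RULE WITHOUT MONOTONICITY

Fix $\varepsilon,\alpha\in(0,1)$ and inspect the record at the times $N_j=2^j\lceil N_*\rceil$, $j\ge1$. Stop at the first $N=N_j$ for which

$$T_N+\{K_k\,\rho(N,q)\,j(j+1)/\alpha\}^{1/2}\le\varepsilon.$$

By the theorem and Markov's inequality, the left side falls below $L_{N_j}$ with probability at most $\alpha/\{j(j+1)\}$. Summing over $j$ shows that, for every distribution in $\mathcal D_q$, the probability of stopping with $L_N>\varepsilon$ is at most $\alpha$. The margin tends to zero. Hence the rule stops with probability one whenever $\pi_n$ converges in probability to a constant below $\varepsilon$.

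**REMARKS**

(1) Monotonicity can be enforced with high probability by testing each update before accepting it (Viering *et al.*, 2019; Mhammedi, 2021). That approach changes the classifier. The rule above applies to the ordinary nearest neighbor classifier.

(2) The term $\log^2N/N$ is due to ignorance of the distribution. If the distribution were known, the constant $EL_N$ would have mean squared error $O(1/N)$ in fixed dimension, by Lemma 2. When the other term dominates, it is forced by a single distribution, so knowing the distribution does not remove it.

(3) The constants have not been optimized. The lower bound concerns estimation at a given $N$, and we do not claim that the stopping rule has optimal duration.

## 4 LEAST FAVORABLE POPULATIONS

### 4.1 Example 1: many small subtypes on one feature

Choose probabilities $p_a$, signs $s_a=\pm1$ and a number $0<\theta<1$. With probability $p_a$, a subject belongs to subtype $a$. Its feature is then uniform on $[3a,3a+1]$, and its label is 1 with probability $(1+\theta s_a)/2$.

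A subtype is learned when $n$ is of order $1/p_a$, so the subtype sizes control the shape of the learning curve. In Section A.3 we choose two lists of sizes whose records cannot be reliably distinguished, although their final errors differ by order $(\log N)/\sqrt N$.

### 4.2 Example 2: rare subjects that become hubs

Take unit vectors $v_1,\dots,v_J$ with pairwise distances above 1, and points $z_0,\dots,z_M$ at mutual distance at least 10, where $M<N/2$. The feature is uniform within each of the following balls, which have a common small radius:

- *core* $a$, centered at $z_a$ for $1\le a\le M$, has probability $1/N$ and label 1;
- *satellite* $(a,j)$, centered at $z_a+v_j$, has probability $1/(2MJ)$ and label 0;
- the *noise ball*, centered at $z_0$, has probability $\omega=1/2-M/N$ and fair coin labels.

Core $a$ and its satellites form group $a$. Let $U_a(n)$ and $S_{aj}(n)$ count the subjects among the first $n$ in core $a$ and in satellite $(a,j)$.

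For a small enough radius, a point in a satellite finds its neighbors first in its own ball, next in its core, and then in the other satellites of its group. A point in a core finds them first in that core and then in its satellites. Therefore, once every group has at least $k$ satellite subjects, core $a$ is misclassified exactly when $U_a<r$. Satellite $(a,j)$ is misclassified exactly when $U_a\ge r$ and $S_{aj}<r$. Thus

$$L_n=\frac\omega2+\frac1N\sum_a1\{U_a(n)<r\}+V_n,\qquad V_n=\frac1{2MJ}\sum_{a,j}1\{U_a(n)\ge r,\ S_{aj}(n)<r\}.\tag{2}$$

When most satellites are empty, the $r$th arrival in a core raises the error by about $1/(2M)$. In the record, that arrival looks like any other mistake.

### 4.3 Example 3: the overall mistake rate can be too optimistic

In Example 2 take $M=\lceil\sqrt N\rceil$ and $J=N$, which is possible when $q\ge7\log N$. With probability tending to one, (2) holds for all $N^{3/4}\le n\le N$. The cores and the occupied satellites have total probability $o(1)$.

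Put $g(t)=\Pr\{\mathrm{Poisson}(t)\ge r\}$. The fraction of groups with $U_a(n)\ge r$ has mean $g(n/N)+o(1)$. Its variance is at most $1/M$, because these events are negatively correlated. Hence $E|L_n-1/4-g(n/N)/2|\to0$ uniformly in this range. Since $Q_i-\pi_i$ are bounded martingale differences,

$$\pi_N-\frac1N\sum_{i=1}^NQ_i\ \to_p\ \frac12\Big\{g(1)-\int_0^1g(t)\,dt\Big\}>0.$$

For $k=3$ the limit is $1-5/(2e)\approx0.08$. Along this sequence of populations, the overall mistake rate plus any vanishing margin has coverage tending to zero. These populations depend on $N$ and have rising error, so they lie outside the setting of Fu *et al.* (2005).

## 5 CONCLUSION

For nearest neighbor rules with fixed odd $k$ and no distance ties, we have determined the minimax accuracy with which the record of mistakes reveals the current error, up to constants that do not depend on the dimension. With a fixed number of features, the best root mean squared error is of order $(\log N)/\sqrt N$. With $5\log N$ features or more, it is of order $N^{-1/3}$. The kissing number governs the transition. An investigator who has the training data can do better in the worst case by using leave-one-out estimation. The sharp dependence on a growing $k$ is not settled here.

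## A APPENDIX

Throughout, $c$ and $K$ are positive constants that depend only on $k$ and may change from line to line. We take $N$ large in terms of $k$. All $o(\cdot)$ terms are uniform in $q$.

We use two standard inequalities (Boucheron *et al.*, 2013, Chapters 3 and 4).

- *Efron–Stein.* If $F$ is a function of independent variables and $F^{(i)}$ does not involve the $i$th, then $\operatorname{var}F\le\sum_iE(F-F^{(i)})^2$.
- *Donsker–Varadhan.* For probability measures $\nu,\nu'$ and bounded $f$, $\int f\,d\nu\le\mathrm{KL}(\nu\|\nu')+\log\int e^f\,d\nu'$.

### A.1 Preliminary lemmas

The first lemma is a version of a known bound (Miller *et al.*, 1997).

**LEMMA 1.** *In a finite subset of $\mathbb R^q$ in which the distances from each point are distinct, a point $z$ is among the $k$ nearest neighbors of at most $k\tau_q$ others.*

*Proof.* Among those others, select the point $u$ farthest from $z$. Remove $u$ and the at most $k-1$ points that are closer to $u$ than $z$ is. Repeat until none remain. If $v$ is selected after $u$, then $\|v-z\|\le\|u-z\|<\|u-v\|$, so the angle at $z$ exceeds $60^\circ$. Hence at most $\tau_q$ points are selected. ∎

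**LEMMA 2.** *Let $\eta(x)=\Pr(Y=1\mid X=x)$ satisfy $|1-2\eta|\le\theta$, and let $k<n\le n'\le2n$. For constants $w,w_j$, put $F=wL_n+\sum_{j=n+1}^{n'}w_j(L_j-L_{j-1})$. Then*

$$\operatorname{var}F\le\frac{K\theta^2\tau_q}{n}\Big(w^2+\frac1n\sum_jw_j^2\Big).$$

*Proof.* We have $L_j=\int\{\eta+(1-2\eta)C_j\}\,d\mu$. Define $F^{(i)}$ by omitting subject $i$ from every training set, without renumbering the subjects. Let $\mathrm{rk}_i(x)$ be the rank of $\|X_i-x\|$ among the first $\max(i,n)$ subjects, and let $A_i=\{x:\mathrm{rk}_i(x)\le k\}$.

Outside $A_i$, the omission changes none of $C_n,\dots,C_{n'}$. With or without the omission, the prediction at $x$ can change at step $j>n$ only if $\mathrm{rk}_j(x)\le k+1$. Therefore

$$|F-F^{(i)}|\le2\theta\int_{A_i}\Lambda\,d\mu,\qquad\Lambda(x)=|w|+\sum_{j>n}|w_j|\,1\{\mathrm{rk}_j(x)\le k+1\}.$$

Let $X$ and $X_0$ be two further independent draws from $\mu$. The Efron–Stein and Cauchy–Schwarz inequalities give

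$$\operatorname{var}F\le4\theta^2E\Big[\Lambda(X)^2\sum_i1\{X\in A_i\}\,1\{X_0\in A_i\}\Big].$$

Now add $X_0$ to the sample. For $0\le i\le n'$, let $I_i$ indicate that $X_i$ is among the $k+2$ nearest neighbors of $X$ in $\{X_0,\dots,X_{\max(i,n)}\}$. For $0\le l\le n$, let $H_{li}$ indicate that $l\ne i$ and that $X_i$ is among the $k$ nearest neighbors of $X_l$ in the same set, with $X_l$ removed.

Adding a point raises a rank by at most one. So, with $\Lambda_*=|w|+\sum_{j>n}|w_j|I_j$,

$$\operatorname{var}F\le4\theta^2E\Big[\Lambda_*^2\sum_{i=0}^{n'}I_iH_{0i}\Big].$$

Exchanging $X_0$ and $X_l$, for $l\le n$, leaves $\Lambda_*$ unchanged and turns the sum into $\sum_iI_iH_{li}$. Average over $l$ and apply Lemma 1 to $\sum_lH_{li}$. With $S=\sum_{j>n}I_j$, this gives

$$\operatorname{var}F\le\frac{4\theta^2k\tau_q}{n}\,E\{\Lambda_*^2(k+2+S)\}.$$

By Cauchy–Schwarz, $\Lambda_*^2\le(w^2+\sum_{j>n}w_j^2I_j)(1+S)$. Sequential ranks of independent, identically distributed continuous variables are independent. Hence the $I_j$, $j>n$, are independent, with means $(k+2)/(j+1)$. Since $n'\le2n$, both $ES^2$ and $E(S^2\mid I_j=1)$ are at most $K$. The lemma follows. ∎

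**LEMMA 3.** *Let binary variables $Q_i$ be adapted to a filtration, with one-step conditional means $\zeta_i$. For constants $b_i\in[1/8,7/8]$, the Kullback–Leibler divergence of their joint law from $\bigotimes_i\mathrm{Bernoulli}(b_i)$ is at most $10\sum_iE(\zeta_i-b_i)^2$.*

*Proof.* Use the chain rule and the inequality $\mathrm{KL}\{\mathrm{Bernoulli}(u)\|\mathrm{Bernoulli}(b)\}\le(u-b)^2/\{b(1-b)\}$, with $u=E(\zeta_i\mid Q_1,\dots,Q_{i-1})$. Then apply Jensen's inequality. ∎

We also need some properties of the polynomial (1), for any $m\ge1$. On $[-1,1]$ the $P_j$ are orthogonal, with $P_j(\pm1)=(\pm1)^j$, $\int P_j^2=2/(2j+1)$ and $\int(P_j')^2=j(j+1)$. Thus $W$ is orthogonal to all polynomials of degree below $m$, and

$$W(-1)=0,\quad W(1)=1,\quad\|W\|_2\le\frac1m,\quad\|W'\|_2\le3m,\quad\int|(W^2)'|\le6.\tag{A.1}$$

### A.2 Derivation of the upper bound

*The expected learning curve is analytic.* Given a test subject with feature $x$, the variables $\mu\{u:\|u-x\|\le\|X_i-x\|\}$ are independent and uniform. Condition on the $k$th smallest being $p$. The $k$ neighbors then consist of $k-1$ independent subjects conditioned to have a value below $p$, and one conditioned to have the value $p$. This law does not involve $n$.

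Consequently there is a function $\psi:[0,1]\to[0,1]$ such that $EL_n=e(n)$ for all $n\ge k$, where

$$e(z)=\frac{z(z-1)\cdots(z-k+1)}{(k-1)!}\int_0^1\psi(p)\,p^{k-1}(1-p)^{z-k}\,dp.$$

This function is analytic for $\operatorname{Re}z>k-1$. The beta integral gives $|e(z)|\le\prod_{j=0}^{k-1}|z-j|/(\operatorname{Re}z-j)$.

*The case $\tau_q\le N^{2/3}$.* Put $n_0=N-h$ and $f(t)=e\{n_0+h(t+1)/2\}$. For complex $|t|\le5/2$, the argument of $e$ has real part at least $N/8$ and modulus at most $2N$, so $|f|\le K$. By Cauchy's estimates, on $[-1,1]$ we have $|f'|\le K$, and $f'$ is within $K2^{-m}$ of a polynomial of degree below $m$. Integration by parts and (A.1) yield

$$\Big|\int W'f-f(1)\Big|=\Big|\int Wf'\Big|\le K2^{-m}.\tag{A.2}$$

Write $u_i=W(t_i)-W(t_{i-1})$. Summation by parts gives

$$T_N-L_N=\sum_{i=1}^hu_i(Q_{n_0+i}-\pi_{n_0+i})-F,\qquad F=\sum_{i=1}^hW(t_i)(L_{n_0+i}-L_{n_0+i-1}).$$

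The first sum consists of martingale differences. Its second moment is at most $\sum u_i^2\le(2/h)\|W'\|_2^2\le Km^2/N$.

Comparison with the integral, using (A.1), gives $\sum_iW(t_i)^2\le h/m^2+6\le KN/m^2$. Lemma 2 with $\theta=1$ then gives $\operatorname{var}F\le K\tau_q/(Nm^2)$.

Finally, $-EF=\sum_iu_if(t_{i-1})-f(1)$. The sum here differs from $\int W'f$ by at most $(K/h)\int|W'|\le Km/N$. By (A.2), $|EF|\le K(2^{-m}+m/N)$. Altogether,

$$E(T_N-L_N)^2\le K\Big(\frac{m^2}N+\frac{\tau_q}{Nm^2}+4^{-m}\Big)\le K\,\frac{\log^2N+\sqrt{\tau_q}}N.$$

*The case $\tau_q>N^{2/3}$.* For $i>k$, subject $i$ is among the current $k$ neighbors of a test point with probability $k/i$. Hence $E|L_i-L_{i-1}|\le k/i$.

If $L_N\notin\mathcal I_j$, one of two quantities exceeds $\lambda_j/2$: the absolute value of the mean of the last $h_j$ differences $Q_i-\pi_i$, or the sum of the last $h_j$ increments $|L_i-L_{i-1}|$. The Azuma–Hoeffding and Markov inequalities give

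$$\Pr(L_N\notin\mathcal I_j)\le2e^{-2(j+1)}+\frac{4kh_j}{N\lambda_j}.$$

Let $j_*$ be the least index such that $L_N\in\mathcal I_j$ for all $j\ge j_*$. It exists because $\lambda_H\ge2$. At step $j_*$ the estimate is within $2\lambda_{j_*}$ of $L_N$, and later projections cannot increase this distance. Also, $j_*=j+1$ implies $L_N\notin\mathcal I_j$, and $\lambda_{j+1}\le2\lambda_j$. Therefore

$$E(T_N-L_N)^2\le4\lambda_0^2+16\sum_j\lambda_j^2\Pr(L_N\notin\mathcal I_j)\le K\Big(\frac1{h_0}+\frac{\sqrt{h_0}}N\Big)\le KN^{-2/3}.$$

Here we used $\lambda_j^2=4(j+1)2^j/h_0$ and $\lambda_jh_j=2\{(j+1)2^{-j}h_0\}^{1/2}$. This proves the upper bound.

### A.3 Lower bound from Example 1

We show that $R(N,q)\ge c\log^2N/N$. A distribution on a line can be embedded in $\mathbb R^q$, so we may take $q=1$. Put

$$m=\lfloor(\log N)/64\rfloor,\qquad p^*=4m/N,\qquad G_n(p)=E\min\{k,\mathrm{Binomial}(n,p)\}.$$

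*Step 1: realizing a prescribed learning curve.* Let $\nu$ be a probability measure on $[1/(2N),p^*]$, and let $\xi$ be its non-decreasing quantile function, taking values in this interval. Set $u_0=0$ and $u_a=\min\{1,u_{a-1}+\xi(u_{a-1})\}$ until 1 is reached. Use $p_a=u_a-u_{a-1}$ in Example 1.

The function $G_n\circ\xi$ is monotone with values in $[0,k]$. Comparing its integral with its left Riemann sum, and allowing for the shortened last interval, gives

$$\Big|\sum_ap_aG_n(p_a)-\int G_n\,d\nu\Big|\le2kp^*.\tag{A.3}$$

Let $s(x)$ be the sign of the subtype containing $x$. Then $L_n=\frac12-\frac\theta2\int s\,(2C_n-1)\,d\mu$. The majority of $k$ signs is an odd multilinear polynomial whose linear coefficients all equal $\kappa=2^{1-k}\binom{k-1}{r-1}$. Taking expectations over the labels first, we obtain for $n\ge k$

$$EL_n=\frac12-\frac{\kappa\theta^2}2\sum_{a,a'}s_as_{a'}A_{aa'}(n)+O(\theta^4).\tag{A.4}$$

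Here $A_{aa'}(n)$ is $p_a$ times the expected number of neighbors in subtype $a'$ of a test subject from subtype $a$. Thus $A_{aa}=p_aG_n(p_a)$, $A_{aa'}\le kp^*$ and $\sum_{a,a'}A_{aa'}=k$.

Let $O_n$ be the off-diagonal part of the sum in (A.4). For independent fair signs, $EO_n^2\le2\sum A_{aa'}^2\le2k^2p^*$. We can therefore fix signs for which

$$\sum_{n=k}^NO_n^2+NO_N^2\le Km.\tag{A.5}$$

Define $d_n=\frac12-\frac{\kappa\theta^2}2\int G_n\,d\nu$ for $n\ge k$, and $d_n=1/2$ for $n<k$. Lemma 2 gives $\operatorname{var}L_n\le K\theta^2/n$ for $n>k$, and $|L_n-1/2|\le\theta/2$ always. Combining these facts with (A.3)–(A.5) shows that, if $\theta^2\le N^{-1/3}$, then uniformly in $\nu$,

$$\sum_{n=0}^NE(L_n-d_n)^2=o(1),\qquad E(L_N-d_N)^2=o(1/N).\tag{A.6}$$

*Step 2: two curves that separate at the end.* With $W$ as in (1), define

$$\Pi(y)=W\Big(\frac{1+e^{-1}-2y}{1-e^{-1}}\Big)=\sum_{l=0}^{3m-1}\gamma_ly^l.$$

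For $y=e^{-t}$, $0\le t\le1$, the argument of $W$ increases from $-1$ to $1$ with derivative above 1. By (A.1),

$$\Pi(e^{-1})=1,\qquad\sum_{n=1}^N\Pi(e^{-n/N})^2\le N/m^2+6.\tag{A.7}$$

Laplace's integral for $P_j$ gives $|P_j(z)|\le(|z|+|z^2-1|^{1/2})^j$. Thus $|\Pi|\le11^{3m}$ on the unit circle, and $|\gamma_l|\le11^{3m}\le N^{1/8}$.

Fix a smooth probability density $\beta$ supported in $[1,2]$, and write $\hat\beta(t)=\int\beta(v)e^{-tv}\,dv$. Set

$$\phi(v)=\sum_l\gamma_l\beta(v-l),\qquad\Phi(p)=p^{1-k}(1-p)^k\,\phi\{-N\log(1-p)\}.$$

The function $\Phi$ is smooth and supported in $[1/(2N),p^*]$, and $|\Phi''|\le KN^{k+1+1/8}$. The positive and negative parts of $\Phi''$ have the same integral $Z$, with $0<Z\le KmN^{k+1/8}$. Dividing them by $Z$ gives probability measures $\nu_+$ and $\nu_-$.

Differentiation gives $G_n''(p)=-nk\binom{n-1}k p^{k-1}(1-p)^{n-k-1}$. Integrating by parts twice and substituting $1-p=e^{-v/N}$, we find

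$$\Delta_n:=\int G_n\,d(\nu_+-\nu_-)=-\frac{kn}{ZN}\binom{n-1}k\hat\beta(n/N)\,\Pi(e^{-n/N}).$$

Consequently, for $k\le n\le N$,

$$|\Delta_N|\ge\frac c{mN^{1/8}},\qquad|\Delta_n|\le e^2\,|\Delta_N|\,|\Pi(e^{-n/N})|.\tag{A.8}$$

*Step 3: testing.* For a small constant $c_0\in(0,1)$, put $\delta=c_0m/\sqrt N$ and choose $\theta$ by $\kappa\theta^2|\Delta_N|/2=\delta$. Then $\theta^2\le Km^2N^{-3/8}\le N^{-1/3}$. Step 1 supplies two populations whose curves $d_n^\pm$ satisfy (A.6). By (A.7) and (A.8),

$$|d_N^+-d_N^-|=\delta,\qquad\sum_{n=0}^N(d_n^+-d_n^-)^2\le Kc_0^2.$$

Apply Lemma 3 to each population with $b_i=d_{i-1}^+$. Both divergences are at most $Kc_0^2+o(1)$. By Pinsker's inequality, we can fix $c_0$ so that the two laws of the record are within $1/2$ in total variation.

For any estimator $T$, at least one population then has $\Pr(|T-d_N^\pm|\ge\delta/2)\ge1/4$. For that population, (A.6) gives

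$$\{E(T-L_N)^2\}^{1/2}\ge\delta/4-o(N^{-1/2})\ge c(\log N)/\sqrt N.$$

### A.4 Lower bound from Example 2

If $\tau_q<\log^4N$, Section A.3 already proves the lower bound of the theorem. Otherwise use Example 2 with

$$J=\tau_q,\qquad M=\lceil\max(N^{1/3},4N/\tau_q)\rceil,\qquad h=\lfloor c_1\sqrt{MN}\rfloor,\qquad n_0=N-h,$$

where $c_1\in(0,1/2)$ is a small constant chosen below. Note that $MJ\ge4N$ and $M\le5N/\log^4N$.

Let $\mathcal E$ be the event that every group has between $k$ and $N/M$ satellite subjects at time $n_0$. Each count is binomial with mean between $N/(4M)$ and $N/(2M)$. Chernoff's bound therefore gives $\Pr(\mathcal E)\to1$. On $\mathcal E$, equation (2) holds for all $n\ge n_0$.

*Step 1: hidden bits.* Give each subject after time $n_0$ a type: its core, its satellite, 'noise, correct' or 'noise, mistake'. Noise labels are fair coins, so the types are independent, identically distributed and independent of the first $n_0$ subjects. Using auxiliary randomization, split off from 'noise, mistake' a type 'decoy $a$' of probability $1/N$, for each $a$.

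Say that a subject has *mark* $a$ if its type is core $a$ or decoy $a$. Call group $a$ *critical* if $U_a(n_0)=r-1$ and exactly one of the last $h$ subjects has mark $a$. For a critical group, let $B_a$ indicate that this subject is in the core. Let $D$ be the number of critical groups.

Let $\mathcal A$ be the $\sigma$-field generated by the first $n_0$ subjects, the times and values of all marks, and the types of the marked subjects in non-critical groups. Given $\mathcal A$, the $B_a$ are independent fair bits. The types of the unmarked subjects are independent of each other and of $B=(B_a)$.

On $\mathcal E$, the entry $Q_i$ of every marked subject is $\mathcal A$-measurable. In particular, for a critical group it equals 1 whatever the value of $B_a$. In Steps 2 and 3 we condition on $\mathcal A$ and assume that $\mathcal E$ occurs.

*Step 2: the record says little about the bits.* Given $B$ and the earlier types, an unmarked subject $i$ is misclassified with probability

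$$\zeta_i=\frac{\omega/2-M/N+V_{i-1}}{1-2M/N}\in[1/8,7/8].$$

Changing one bit alters $V_n$ by at most $1/M$. Changing one unmarked type alters it by at most $1/N$. Efron–Stein therefore gives $\operatorname{var}V_n\le D/M^2+h/N^2$.

Let $I$ be the mutual information between $B$ and the record. It is at most the average divergence of the law of the unmarked entries, given $B$, from any fixed law. Apply Lemma 3 for each value of $B$, with $b_i=E(\zeta_i\mid\mathcal A)$, and average. This gives

$$I\le Kh\,(D/M^2+h/N^2).\tag{A.9}$$

*Step 3: the error depends on the bits.* By (2), $\bar L=E(L_N\mid\mathcal A,B)$ equals an $\mathcal A$-measurable constant plus $\Xi=\sum_ag_a(B_a-1/2)$. The sum is over critical groups, and

$$g_a=\frac1{2MJ}\sum_j\Pr\{S_{aj}(N)<r\mid\mathcal A\}-\frac1N.$$

The expected number of satellite subjects in group $a$ at time $N$ is at most $2N/M\le J/2$. On average, at least half of its satellites are therefore empty, and $1/(5M)\le g_a\le1/M$. Hence $\sigma^2=\operatorname{var}\Xi=\sum g_a^2/4$ satisfies

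$$D/(100M^2)\le\sigma^2\le D/M^2.$$

The inequality $\cosh u\le e^{u^2/2}$ gives $Ee^{t\Xi}\le e^{t^2\sigma^2/2}$ for all real $t$. Efron–Stein, applied to the unmarked types, gives

$$E\{(L_N-\bar L)^2\mid\mathcal A\}\le h/N^2.\tag{A.10}$$

We now use an information argument of the kind in Russo and Zou (2016). Suppose $D>0$, and let $T'$ be any function of the record. If $B$ and the record were independent, the exponential of $T'\Xi/\sigma^2-T'^2/(2\sigma^2)$ would have mean at most 1. The Donsker–Varadhan inequality thus gives $2E(T'\Xi)-ET'^2\le2\sigma^2I$. Taking $T'=T-(\bar L-\Xi)$, we conclude that every estimator $T$ satisfies

$$E\{(T-\bar L)^2\mid\mathcal A\}\ge\sigma^2(1-2I).\tag{A.11}$$

This holds trivially when $D=0$ as well.

*Step 4: removing the conditioning.* Put $u=Mh/N$. Since $N/2\le n_0\le N$,

$$ED=M\Pr\{\mathrm{Binomial}(n_0,1/N)=r-1\}\Pr\{\mathrm{Binomial}(h,2/N)=1\}\ge cu.$$

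Also, $D$ is at most the number of marks, which is binomial with mean $2u$ and is independent of $\mathcal E$. Thus $E(D1_{\mathcal E})\ge cu$, $ED\le2u$ and $ED^2\le2u+4u^2$.

Insert (A.9) and the bounds on $\sigma^2$ into (A.11), and average over $\mathcal E$:

$$E\{1_{\mathcal E}(T-\bar L)^2\}\ge\frac u{M^2}\Big\{c-K\Big(\frac h{M^2}+\frac{h^2}{MN}+\frac{h^2}{N^2}\Big)\Big\}.$$

The constants here do not depend on $c_1$. Because $N^{1/3}\le M\le N$, the inner parenthesis is at most $3c_1$. For small fixed $c_1$, the right side is therefore at least $ch/(MN)$.

The error in (A.10) is $o\{h/(MN)\}$, since $M=o(N)$. The triangle inequality now gives

$$E(T-L_N)^2\ge\frac{ch}{MN}\ge\frac c{\sqrt{MN}}\ge c\,\frac{\min(\sqrt{\tau_q},N^{1/3})}N.$$

Taking the larger of this bound and that of Section A.3 proves the theorem. ∎
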